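# Signal or Sample Dependence? Finite-Sample Tests and a Sharp Threshold for Two-way Structured Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for regression with dependent samples usually relies on an auxiliary row structure that is assumed to describe the dependence. This paper asks whether an association can be established without trusting that structure. For an $n\times p$ matrix normal design with $n\le p$, we construct tests of the global null hypothesis whose level holds in finite samples for every row covariance, every column covariance, and every noise distribution independent of the design. We then study power when the column structure is correct and the noise is Gaussian with the row covariance of the design. Suppose that $n/p\to\gamma\in(0,1]$ and that the row structure is accurate up to a condition number $\kappa\in[1,\infty]$. A single test is uniformly consistent when the proportion of variance explained is at least a constant above
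$$\frac{1-\kappa^{-1/2}}{2\gamma}.$$
Below this value, no valid test has nontrivial worst-case power in the limit. The lower bound follows from an exact identity between a regression model and a model with no signal. When both structures are correct, we also find and attain the optimal local power against signals of unknown direction.

## 1. Introduction

We consider testing whether an outcome $y\in\mathbb R^n$ is associated with a design $X\in\mathbb R^{n\times p}$ whose rows and columns may both be correlated. Wang, Shojaie, Randolph, Knight and Ma (2023) developed generalized matrix decomposition inference (GMDI) for such two-way structured data. GMDI uses auxiliary positive definite matrices $H$ and $Q$ for the samples and the variables. It allows both non-sparse coefficients and dependent noise. Its type-I error guarantee requires $H$ to whiten the noise, up to scale, with vanishing error in spectral norm.

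Their microbiome example shows why this requirement matters. Among $n=100$ individuals, 105 of $p=149$ bacterial genera are marginally associated with age. A dense regression signal would produce such a pattern. So could dependence among the individuals, because two independent quantities look associated when they share a dependence structure (Yule, 1926; Lee and Ogburn, 2021).

Wang et al. observe that the noise covariance cannot be estimated, and their simulations show large type-I errors when $H$ is wrong. They therefore screen $H$ with the KRV and MiRKAT tests (Zhan et al., 2017; Zhao et al., 2015) and shrink it toward the identity. These safeguards are supported numerically. They leave a basic question open: can any procedure separate a dense signal from unknown dependence among the samples, and how informative must $H$ be for it to succeed?

### 1.1. Our Contributions

We answer this question for the global null hypothesis when $n\le p$ and the design is matrix normal, as in the second simulation study of Wang et al. There are three main findings.

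First, validity requires neither structure. Theorem 2.2 gives tests of level $\alpha$ in finite samples when the row covariance, the column covariance and the law of the noise are all unrestricted. The choice of $H$ and $Q$ cannot invalidate them.

Second, power has a sharp threshold. Suppose that $Q$ is correct, that the noise is Gaussian with the row covariance of the design, and that $n/p\to\gamma\in(0,1]$. If $H$ is accurate up to a condition number $\kappa$, the minimax detection threshold for the proportion of variance explained is $(1-\kappa^{-1/2})/(2\gamma)$ (Theorem 3.3). One test attains it for every $\kappa$. In particular, a signal explaining a fixed fraction above $1/(2\gamma)$ is detected however wrong $H$ is. If $p\ge 2n-1$, even a noiseless signal can be imitated by sample dependence (Corollary 3.2).

Third, protection against dependence has a price even when it turns out to be unnecessary. With Gaussian noise and both structures correct, the detection boundary is of order $p^{1/2}/n^{3/4}$, and a simple rank test attains the optimal local power (Theorem 3.4). For samples known to be independent, the dense boundary is $p^{1/2}/n$ (Ingster, Tsybakov and Verzelen, 2010; Arias-Castro, Candès and Plan, 2011).

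Earlier work addresses neighboring questions. Efron (2009), Allen and Tibshirani (2012) and Chen and Liu (2018) detect or remove row correlation in matrix normal data. Hoff (2016) shows that, for $n\le p$, no nontrivial test of row covariance is invariant to the column covariance. Li and Sur (2023) give regression inference for dependent rows with independent noise. Atanasov, Zavatone-Veth and Pehlevan (2024) analyze ridge regression in the model used here.

In genetics, LD score regression aims to separate polygenic signal from confounding under a model for both (Bulik-Sullivan et al., 2015). It and related estimators can be biased when that model fails (Azriel, Davenport and Schwartzman, 2025; Gal, Sankararaman and Rosset, 2026). Spectral methods for detecting confounding assume independent samples and generically oriented coefficients (Janzing and Schölkopf, 2018; Rendsburg et al., 2022). We know of no earlier test shown to be valid under our null hypothesis and consistent against signals in every direction.

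Our tests rest on a classical effect: conditioning on an outcome makes its causes negatively dependent (Berkson, 1946; Bulmer, 1971). We determine how much of this effect dependence among samples can imitate. Unlike GMDI, our results concern a random design, and they do not test single coefficients.

### 1.2. Organization and Notation

Section 2 presents the tests and their validity. Section 3 studies power, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\operatorname{cond}(\cdot)$ for the ratio of the extreme eigenvalues. The letter $G$ denotes a matrix of independent standard normal entries. We use $W_n(m,R)$ for the Wishart law, $\chi^2_{p,a}$ for the lower $a$-quantile of $\chi^2_p$, and $\Phi$ for the standard normal distribution function. We set $z_\alpha=\Phi^{-1}(1-\alpha)$. Tests may be randomized, and $\alpha\in(0,1)$ is fixed.

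## 2. Inference Without Trusted Structures

Consider the linear model
$$y=X\beta+\epsilon,\qquad 2\le n\le p. \tag{1}$$
Validity uses a single condition.

**(C1)** $X=R^{1/2}G\Sigma^{1/2}$ for some positive definite $R$ and $\Sigma$, and $\epsilon$ is independent of $X$.

We call a test *valid* if it rejects with probability at most $\alpha$ whenever (C1) holds and $\beta=0$. The noise need not be centered, Gaussian or weakly dependent. It may be a fixed vector aligned with an eigenvector of $R$.

The auxiliary matrices $H$ and $Q$ are guesses for $R^{-1}$ and $\Sigma^{-1}$. We replace $(X,y)$ by $(H^{1/2}XQ^{1/2},H^{1/2}y)$ and keep the same notation. This preserves (C1) and the null hypothesis. From now on, $R$ and $\Sigma$ are the covariances of the transformed design, and
$$\kappa_H=\operatorname{cond}(R),\qquad \kappa_Q=\operatorname{cond}(\Sigma)$$
measure misspecification. Each equals one exactly when the corresponding guess is correct up to scale.

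Put $K=XX^\top$ and $u=y/\|y\|$, and do not reject if $y=0$. The eigenvalues of $K$ are the squared GMD values of the original data.

### 2.1. The Testing Procedure

We use three tests.

**(B1) Rank test.** Let $v_1=X^\top y/\|X^\top y\|$, and let $v_2,\dots,v_p$ be a uniformly random orthonormal basis of $v_1^\perp$. Set
$$D_j=\|(I-uu^\top)Xv_j\|^2 .$$
Reject if $\#\{j:D_j\le D_1\}\le\alpha p$.

**(B2) Interpolation test.** Let $y_{[k]}$ and $K_{[k]}$ be the parts of $y$ and $K$ belonging to the first $k$ samples. Then $q_k=y_{[k]}^\top K_{[k]}^{-1}y_{[k]}$ is the squared norm of the shortest coefficient vector that interpolates those samples. For $1\le m<k\le n$ with $q_m>0$, set
$$F_{m,k}=\frac{p-k+1}{k-m}\cdot\frac{q_k-q_m}{q_m}.$$
Reject if some $F_{m,k}$ is below the lower $\alpha/n^2$-quantile of the $F$ distribution with $(k-m,\,p-k+1)$ degrees of freedom.

**(B3) Moment test.** Draw a Haar orthogonal $p\times p$ matrix $O$. For each integer $1\le d\le p/2$, let $X_1,\dots,X_{2d}$ be consecutive disjoint blocks of $s=\lfloor p/(2d)\rfloor$ columns of $XO$. Define
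$$\widehat R_i=X_iX_i^\top/s,\qquad \widehat m_0=1,\qquad \widehat m_l=u^\top\widehat R_1\cdots\widehat R_l\,u\quad(1\le l\le 2d).$$
With $w=1+(n+1)/s$ and $\Lambda=\sqrt{2w}\,\|K\|/\chi^2_{p,\alpha/2}$, form the Hankel matrix
$$\widehat J_d=\big(\widehat m_{i+j}/\Lambda^{i+j}\big)_{0\le i,j\le d}.$$
Reject if $\lambda_{\min}(\widehat J_d)<-\{2^{d+4}/(n\alpha)\}^{1/2}$ for some $d$.

The *combined test* rejects if any of the three rejects with $\alpha/3$ in place of $\alpha$. All of these tests are unchanged by rescaling $X$ or $y$.

A kernel association test rejects when $\|X^\top y\|$ is large, which dependence alone can cause. Each test above instead rejects when a quantity is too small. For example, (B1) asks whether the design, after $y$ is regressed out, has unusually little variation in the direction $X^\top y$. A true signal can create such a deficit, because part of that variation was removed together with $y$.

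### 2.2. Finite-Sample Validity

The following elementary identity moves an unknown column covariance to the rows. It belongs to the theory of spherical matrix distributions (see Dawid, 1978).

**Proposition 2.1.** *Let $k\le m$, let $G$ be $k\times m$, and let $S$ be an $m\times m$ positive semidefinite matrix. Let $O$ be Haar orthogonal and let $P$ be uniform among $k\times m$ matrices with orthonormal rows, with $G,O,P$ independent. Then*
$$GS^{1/2}O\overset{d}{=}(PSP^\top)^{1/2}G .$$

Thus, for $n\le p$, a test that is invariant to rotations of the variables and is valid for every $R$ when $\Sigma=I$ is automatically valid for every $\Sigma$.

**Theorem 2.2.** *For all $2\le n\le p$ and all positive definite $H$ and $Q$, the tests (B1), (B2), (B3) and the combined test are valid.*

*Remark.* The proof conditions on $y$. Hence $H$ and $Q$ may be chosen using $y$ and auxiliary data, provided these are jointly independent of $G$ under the null hypothesis.

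*Remark.* Observed confounders are allowed. If $X$ has mean $CB$ for a known $n\times k$ matrix $C$ with $k\le n-2$, pass to coordinates on the orthogonal complement of the columns of $C$. The outcome may depend on $C$ in any way. The same step tests whether $\beta$ vanishes outside a given set of $k$ variables. Conditionally on those variables, the remaining columns are matrix normal with a mean of this form.

## 3. Power and Its Limits

We study power when the noise has the same row covariance as the design.

**(C2)** $\epsilon\sim N(0,\sigma^2R)$ for some $\sigma\ge0$.

Under (C1) and (C2), the proportion of variance explained is
$$\rho=\frac{\beta^\top\Sigma\beta}{\beta^\top\Sigma\beta+\sigma^2}.$$
Let $\mathcal A(r,\kappa,\kappa')$ be the set of laws satisfying (C1) and (C2) with $\rho\ge r$, $\kappa_H\le\kappa$ and $\kappa_Q\le\kappa'$. Write $\mathcal A(r,\kappa)=\mathcal A(r,\kappa,1)$ for the case in which $Q$ is correct. The direction of $\beta$ is unrestricted.

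### 3.1. Dependence That Imitates a Signal

Fix an integer $M\ge\max(p,2n-1)$, and let $\Pi_j$ project $\mathbb R^M$ onto its first $j$ coordinates. Let $\mathcal B(k,j)$ be the law of $P\Pi_jP^\top$, where $P$ is uniform among $k\times M$ matrices with orthonormal rows. This matrix beta variable is almost surely positive definite when $j\ge k$. Consider two ways of generating data, both with $\Sigma=I$.

**(M1) Signal.** Draw $R\sim\mathcal B(n,M-n+1)$ and an independent uniform unit vector $\vartheta\in\mathbb R^M$. Let $\beta$ consist of the first $p$ coordinates of $\vartheta$, and let $\sigma^2=1-\|\beta\|^2$. Generate $(X,y)$ from (1), (C1) and (C2).

**(M0) No signal.** Draw a uniform unit vector $u\in\mathbb R^n$ and an independent $B\sim\mathcal B(n-1,M-n)$. Let $R=uu^\top+U_\perp BU_\perp^\top$, where $U_\perp$ is an orthonormal basis of $u^\perp$. Generate $X$ from (C1) and set $y=u$.

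**Theorem 3.1.** *The pair $(X,\,y/\|y\|)$ has exactly the same distribution under (M1) and (M0).*

Under (M1), $\rho$ has mean $p/M$. Under (M0), the outcome has no relation to the design beyond being a leading eigenvector of its row covariance.

**Corollary 3.2.** *Let $\varphi$ be a valid test. For all $r\in(0,1]$ and $\kappa\in[1,\infty]$,*
$$\inf_{\mathcal A(r,\kappa)}\mathbb E\varphi\le\alpha+\Pr\nolimits_{\rm (M1)}(\rho<r\ \text{ or }\ \kappa_H>\kappa).$$
*In particular, $\inf_{\mathcal A(1,\infty)}\mathbb E\varphi\le\alpha$ whenever $p\ge2n-1$. These conclusions hold even if the level of $\varphi$ is guaranteed only for $\Sigma=I$ and centered Gaussian noise with an arbitrary positive definite covariance.*

### 3.2. The Threshold for a Partially Informative $H$

Our main result shows that this construction is asymptotically extremal for every degree of misspecification.

**Theorem 3.3.** *Let $n\to\infty$ with $n\le p$ and $n/p\to\gamma\in(0,1]$. Fix $r\in(0,1]$ and $\kappa\in[1,\infty]$, and put*
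$$r_*=\frac{1-\kappa^{-1/2}}{2\gamma}.$$

*(i) If $r>r_*$, the combined test satisfies $\inf_{\mathcal A(r,\kappa)}\Pr(\text{reject})\to1$.*

*(ii) If $r<r_*$, every sequence of valid tests satisfies $\limsup_n\inf_{\mathcal A(r,\kappa)}\mathbb E\varphi_n\le\alpha$.*

The test does not use $r$ or $\kappa$. For illustration, the matrix normal simulations of Wang et al. have $n/p=2/3$. At that ratio the threshold is $0$ for a correct $H$, $3/8$ for $\kappa=4$, and $3/4$ for an arbitrary $H$.

*Remark.* Part (ii) also limits inference on individual variables. When $\beta=0$, the false discovery rate equals the probability of making any discovery. So any procedure that controls this rate under (C1) defines a valid test. Below the threshold, there are alternatives at which it makes no discovery with probability at least $1-\alpha-o(1)$. This applies to every way of screening or reweighting $H$. It does not contradict the theory of GMDI, which assumes that $H$ whitens the noise.

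### 3.3. Local Power with Fully Informative Structures

When $\kappa=1$, the threshold is zero, and we can ask how quickly $\rho$ may vanish. The next result does not require $n/p$ to stay away from zero.

**Theorem 3.4.** *Assume (C1) and (C2) with $\kappa_H=\kappa_Q=1$. Let $n\to\infty$ with $n\le p$, $\limsup\rho<1$, and*
$$\rho^2n^{3/2}/p\to h\in(0,\infty).$$
*The power of (B1) converges to $\Phi(h/\sqrt2-z_\alpha)$, whatever the direction of $\beta$. For every sequence of valid tests, the power averaged over a uniformly distributed direction of $\beta$ has limit superior at most this value.*

The least favorable null law in the proof has $R=I+c\,uu^\top$ with $c\to0$. The loss of power therefore arises even from null laws under which $H$ whitens the design with vanishing spectral error. An $H$ that is informative for the design need not be informative for the noise.

### 3.4. Partially Informative $Q$

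The two structures play different roles in power. When $\gamma>1/2$, a strong signal can be detected with an arbitrary $H$. Some information about $Q$ is always needed.

**Proposition 3.5.** *Let $n\to\infty$ with $n\le p$ and $n/p\to\gamma\in(0,1]$, and fix $r\in(0,1]$.*

*(i) If $r<1-1/\kappa'$, every sequence of valid tests satisfies $\limsup_n\inf_{\mathcal A(r,1,\kappa')}\mathbb E\varphi_n\le\alpha$.*

*(ii) If $\delta\in[0,1]$ and $r>3\delta/\gamma$, the power of (B1) tends to one uniformly over $\mathcal A(r,1+\delta,1+\delta)$.*

Suppose that $\delta=\max(\kappa,\kappa')-1\le1$. Both $\{1-(1+\delta)^{-1/2}\}/2$ and $\delta/(1+\delta)$ are at least $\delta/7$. Together with Theorem 3.3, this places the threshold for $\mathcal A(r,\kappa,\kappa')$ between $\delta/7$ and $3\delta/\gamma$.

## 4. Discussion

This paper separates two uses of auxiliary structures. For the global null hypothesis under a matrix normal design with $n\le p$, they are not needed for error control. They determine which signals can be told apart from dependence. Theorem 3.3 gives the exact worst-case value of the row structure when $Q$ is correct and (C2) holds.

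Several questions remain. The threshold is a worst case over row covariances and directions of $\beta$, so particular alternatives can be easier. The boundary case $r=r_*$ is not covered. When $Q$ is also misspecified, we have located the threshold only for moderate misspecification and only up to factors depending on $\gamma$. We have no sharp result for $n>p$ or for alternatives that violate (C2). Our validity proofs use a Gaussian design with separable covariance.

Finally, (B1) and (B2) are simple to compute, whereas (B3) has a conservative critical value chosen to keep the proof short. We have not studied finite-sample power numerically.

## Supplementary Material: Proofs

### S1. Proofs of Proposition 2.1 and Theorem 2.2

*Proof of Proposition 2.1.* Both sides are invariant in law under left and right multiplication by fixed orthogonal matrices. It is therefore enough to compare singular values. Write $G=W^{1/2}P'$, where $W=GG^\top$ and $P'$ is a copy of $P$ independent of $W$. With $C=P'SP'^\top$, the squared singular values on the left are the eigenvalues of $W^{1/2}CW^{1/2}$. Those on the right are distributed as the eigenvalues of $C^{1/2}WC^{1/2}$. These two matrices have the same eigenvalues. ∎

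*Proof of Theorem 2.2.* Let $\beta=0$ and condition on $y\ne0$. For each test, the rejection probability given the data is unchanged when $X$ is multiplied on the right by an orthogonal matrix. We may therefore multiply by an independent Haar matrix. By Proposition 2.1, the result is distributed as $R^{1/2}(P\Sigma P^\top)^{1/2}G$. After conditioning on $P$, it suffices to treat independent $N(0,R)$ columns with arbitrary $R$.

*Test (B1).* Put $x=X^\top u$. Gaussian regression of each column on its inner product with $u$ gives
$$(I-uu^\top)X=ax^\top+\Gamma^{1/2}G,\qquad a=\frac{(I-uu^\top)Ru}{u^\top Ru},\qquad \Gamma=R-\frac{Ruu^\top R}{u^\top Ru}, \tag{2}$$
with $G$ independent of $x$. Given $x$ and the basis, the vectors $\zeta_j=\Gamma^{1/2}Gv_j$ are independent $N(0,\Gamma)$. Moreover,
$$D_1=\big\|\,\|x\|a+\zeta_1\big\|^2,\qquad D_j=\|\zeta_j\|^2\quad(j\ge2).$$
Given $D_2,\dots,D_p$, rejection means that $D_1$ is below a threshold. The probability that a centered Gaussian vector lies in a ball of given radius is largest when the ball is centered at zero (Anderson, 1955). So the rejection probability is at most its value when $a$ is replaced by $0$. In that case the $D_j$ are i.i.d. and continuous, and the probability is $\lfloor\alpha p\rfloor/p\le\alpha$.

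*Test (B2).* The calculation is the one behind Rao's test for additional information (Rao, 1973), used here in the lower tail. Write $R=LL^\top$ with $L$ lower triangular. Replacing $(X,y)$ by $L^{-1}(X,y)$ leaves every $q_k$ unchanged, so we may take $R=I$. McCullagh (2008) uses the same triangular invariance to remove a nuisance covariance.

Split the first $k$ samples into the first $m$ and the remaining $k-m$. Then
$$q_k-q_m=f^\top K_{22\cdot1}^{-1}f,\qquad f=y_2-K_{21}K_{11}^{-1}y_1,$$
where $K_{22\cdot1}$ is the Schur complement. It has law $W_{k-m}(p-m,I)$ and is independent of $(K_{11},K_{21})$. Given $K_{11}$, we have $f\sim N(y_2,q_mI)$. Also, $\|f\|^2/f^\top K_{22\cdot1}^{-1}f\sim\chi^2_{p-k+1}$, independently of $(K_{11},f)$ (Muirhead, 1982, Theorems 3.2.10 and 3.2.12).

Hence, given $K_{11}$, the statistic $F_{m,k}$ has a noncentral $F$ distribution. This is stochastically larger than the central one. A union bound over fewer than $n^2$ pairs gives level $\alpha$.

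*Test (B3).* Normalize $\|R\|=1$. For fixed vectors $a$ and $b$, Gaussian fourth moments give
$$\operatorname{Var}(a^\top\widehat R_ib)\le\frac{2\|a\|^2\|b\|^2}{s},\qquad \mathbb E\widehat R_i^2=R^2+\frac{R^2+\operatorname{tr}(R)R}{s}\preceq wI .$$
The summands in
$$\widehat R_1\cdots\widehat R_l-R^l=\sum_{i=1}^l\widehat R_1\cdots\widehat R_{i-1}(\widehat R_i-R)R^{l-i}$$
are martingale differences. Therefore, for $\|a\|,\|b\|\le1$,
$$\mathbb E\big\{a^\top(\widehat R_1\cdots\widehat R_l-R^l)b\big\}^2\le\frac2s\sum_{i=0}^{l-1}w^i\le\frac{2w^l}{n}. \tag{3}$$

Let $m_l=u^\top R^lu$. The matrix $J_d=(m_{i+j}/\Lambda^{i+j})$ is the Gram matrix of the vectors $R^iu/\Lambda^i$, so it is positive semidefinite. Evaluating $K$ at a leading eigenvector of $R$ shows that $\|K\|\ge\chi^2_{p,\alpha/2}$ with probability at least $1-\alpha/2$. On this event, for every $d$,
$$\|\widehat J_d-J_d\|^2\le\sum_{i,j=0}^d\frac{(\widehat m_{i+j}-m_{i+j})^2}{(2w)^{i+j}}.$$
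By (3), the right side has expectation at most $8/n$. It exceeds $2^{d+4}/(n\alpha)$ with probability at most $\alpha2^{-d-1}$. Summing over $d\ge1$ gives level $\alpha$.

The combined test is valid by a final union bound. ∎

### S2. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* In both models, extend $X$ to an $n\times M$ matrix $\bar X=R^{1/2}G$. Under (M1) we may take $y=\bar X\vartheta$, because the last $M-p$ columns contribute independent $N(0,\sigma^2R)$ noise.

In both models, the law of $(\bar X,u)$ is invariant under right rotation of $\bar X$. It is therefore determined by the law of $(\bar K,u)$, where $\bar K=\bar X\bar X^\top$. We show that both models satisfy
$$(\bar K,u)\overset d=(T\,uu^\top+W,\ u), \tag{4}$$
where $u$ is uniform, $T\sim\chi^2_n$, $W\sim W_n(M-n,I)$, and the three are independent.

Under (M1), Proposition 2.1 with $S=\Pi_{M-n+1}$ shows that $\bar K\sim W_n(M-n+1,I)$. Given $\bar K$, the vector $u$ is the direction of an $N(0,\bar K)$ vector. So $(\bar K,u)$ is distributed as $(G_0G_0^\top,\ G_0g/\|G_0g\|)$, where $G_0$ is an $n\times(M-n+1)$ standard normal matrix and $g$ is an independent standard normal vector. By rotation invariance, we may replace $g$ by the first coordinate vector. The first column of $G_0$ is then $\sqrt T\,u$, and the other columns give $W$. This is (4).

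Under (M0), condition on $u$ and choose coordinates in which $u=e_1$. The first row of $\bar X$ is a standard normal vector $g^\top$. The other rows are independent of it and have the law of $B^{1/2}G$. By Proposition 2.1 and the spherical symmetry of $g$,
$$\bar X\overset d=\begin{pmatrix}g^\top\\ G\,\Pi_{M-n}\end{pmatrix}O .$$
In the matrix multiplying $O$, the first $M-n$ columns are standard normal and contribute $W$. The last $n$ columns are nonzero only in the first row and contribute $Te_1e_1^\top$. This is again (4). ∎

*Proof of Corollary 3.2.* Let $y_1$ be the outcome under (M1). Under (M0), put $y_0=g_0u$ for an independent $g_0\sim N(0,1)$. The law of $(X,u)$ is unchanged by $u\mapsto-u$. Theorem 3.1 therefore shows that $(X,y_i/\|y_i\|)$ has the same law for $i=0,1$.

Let $\xi$ be independent and uniform on $[0,L]$. The total variation distance between the laws of $(X,e^\xi y_i)$ and $(X,e^\xi y_i/\|y_i\|)$ is at most
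$$\mathbb E\min\{1,\ |\log\|y_i\||/L\}.$$
This tends to zero as $L\to\infty$. Hence the rejection probabilities of $\varphi$ under $(X,e^\xi y_1)$ and $(X,e^\xi y_0)$ differ by an amount that tends to zero.

For $\eta>0$ and an independent $g\sim N(0,I)$, the law of $(X,e^\xi(y_0+\eta g))$ is a mixture of null laws with noise $N\{0,e^{2\xi}(uu^\top+\eta^2I)\}$. As $\eta\to0$, it converges in total variation to the law of $(X,e^\xi y_0)$. This holds because $(X,y_0)$ has a Lebesgue density and translation is continuous in $L^1$. Thus $\mathbb E\varphi(X,e^\xi y_0)\le\alpha$.

The law of $(X,e^\xi y_1)$ is a mixture of laws satisfying (C1) and (C2), and rescaling $y$ changes neither $\rho$ nor $\kappa_H$. The inequality follows. If $p\ge2n-1$, take $M=p$, so that $\rho=1$. ∎

### S3. Proof of Theorem 3.3

**Step 1: the lower bound.** If $r<1$, choose $r'$ with $r<r'<\min(r_*,1)$ and put $M=\lceil p/r'\rceil$. If $r=1$, put $r'=1$ and $M=p$. Then
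$$n/M\to c=r'\gamma<(1-\kappa^{-1/2})/2,$$
so $M\ge2n-1$ for large $n$. Under (M1), $\Pr(\rho\ge r)\to1$ and $\|R\|\le1$. Since $(1-2c)^{-2}<\kappa$, Corollary 3.2 reduces part (ii) to showing that
$$\lambda_{\min}(R)\ge(1-2c)^2-o_P(1). \tag{5}$$

We use the escape theorem of Gordon (1988, Corollary 3.4). Let $\mathcal S$ be a closed subset of the unit sphere in $\mathbb R^M$, and let $g$ be standard normal. Suppose that
$$\Delta=\mathbb E\chi_k-\mathbb E\sup_{x\in\mathcal S}g^\top x>0 .$$
Then a uniform random subspace of codimension $k$ misses $\mathcal S$ with probability at least $1-3.5e^{-\Delta^2/18}$.

The eigenvalue $\lambda_{\min}(R)$ is distributed as the squared sine of the smallest angle between a fixed $n$-dimensional subspace $V$ and a uniform subspace of codimension $k=M-n+1$. Write $c=\sin^2\phi_0$ with $0<\phi_0<\pi/4$, and fix $0<\phi<\pi/2-2\phi_0$. Let $\mathcal S$ consist of the unit vectors within angle $\phi$ of $V$. Then
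$$\sup_{x\in\mathcal S}g^\top x=\max_{0\le\psi\le\phi}\big(\|g_V\|\cos\psi+\|g_{V^\perp}\|\sin\psi\big).$$
It follows that $\Delta/\sqrt M\to\cos\phi_0-\sin(\phi_0+\phi)>0$. Hence $\lambda_{\min}(R)\ge\sin^2\phi$ with probability tending to one. Letting $\phi$ increase to $\pi/2-2\phi_0$ gives (5), since $\cos2\phi_0=1-2c$.

For part (i), it is enough to show that every sequence of alternatives has a subsequence along which the power tends to one. We scale so that $\Sigma=I$ and $\|\beta\|^2+\sigma^2=1$, and assume that $\rho=\|\beta\|^2\to\rho_\infty\ge r$.

**Step 2: the upper bound for $\kappa=\infty$.** We use (B2). By (C2) and triangular invariance, we may take $R=I$. Suppose that $k/p\to t\in(0,\gamma)$, and write $X_{[k]}^+$ for the pseudoinverse of the first $k$ rows. Then
$$q_k=\|X_{[k]}^+X_{[k]}\beta\|^2+2\beta^\top X_{[k]}^+\epsilon_{[k]}+\epsilon_{[k]}^\top K_{[k]}^{-1}\epsilon_{[k]}.$$
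The first term is $\rho$ times a $\mathrm{Beta}\{k/2,(p-k)/2\}$ variable. The last is distributed as $\sigma^2\chi^2_k/\chi^2_{p-k+1}$. Given $X$, the middle term is centered with variance at most $4/\lambda_{\min}(K_{[k]})=O_P(1/p)$. So, in probability,
$$q_k\to q(t)=\rho_\infty t+\frac{(1-\rho_\infty)t}{1-t}=\frac{t-\rho_\infty t^2}{1-t}.$$

Since $r>1/(2\gamma)$, we can choose $0<t_1<t_2<\gamma$ with $r(t_1+t_2)>1$. This gives $(1-t_2)q(t_2)<(1-t_1)q(t_1)$. For $m=\lfloor t_1p\rfloor$ and $k=\lfloor t_2p\rfloor$, we obtain
$$F_{m,k}\to\frac{1-t_2}{t_2-t_1}\left\{\frac{q(t_2)}{q(t_1)}-1\right\}<1 .$$
Both degrees of freedom are proportional to $n$. By exponential chi-square tail bounds, the critical value tends to one. Thus (B2) rejects with probability tending to one.

**Step 3: the limiting moments for $\kappa<\infty$.** We use (B3). By enlarging $\kappa$ slightly, we may assume that $\kappa>1$ while keeping $r>r_*$. Normalize $\|R\|=1$. Along a subsequence, the spectral distribution of $R$ converges to a probability measure $\nu$ on $[1/\kappa,1]$. Put $\tau_k=\int t^k\,d\nu(t)$ and $c=\gamma\rho_\infty$.

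Fix $d$, and let $\theta_i$ be the $i$th block of $O^\top\beta$. Then $(n/s)\|\theta_i\|^2\to c$ in probability. Condition on $O$ and put $z_i=X_i\theta_i/\|\theta_i\|$. We can write
$$\widehat R_i=\widetilde R_i+z_iz_i^\top/s,\qquad s\widetilde R_i\sim W_n(s-1,R).$$
The $\widetilde R_i$ are independent of one another and of the jointly Gaussian vectors $y,z_1,\dots,z_{2d}$. Each of these vectors has covariance $R$. Also, $\operatorname{Cov}(y,z_i)=\|\theta_i\|R$, and distinct $z_i$ are independent.

Let $B$ be a product of $k\ge0$ distinct matrices $\widetilde R_i$. Since $n/s$ is bounded, $\|B\|=O_P(1)$. Applying (3) to each diagonal entry, with $s-1$ in place of $s$, gives $\operatorname{tr}(BR)/n\to\tau_{k+1}$ in probability. Given $B$, bilinear forms in the Gaussian vectors have variance $O(n\|B\|^2)$. Up to $o_P(1)$ errors, therefore,
$$\frac{y^\top By}{n}=\tau_{k+1},\qquad\frac{y^\top Bz_i}{n}=\|\theta_i\|\tau_{k+1},\qquad\frac{z_i^\top Bz_j}{n}=0\quad(i\ne j).$$

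Now expand $y^\top\widehat R_1\cdots\widehat R_l\,y/n$. A term with two or more rank-one factors contains some $z_i^\top Bz_j/s$ with $i\ne j$, and it vanishes in the limit. The remaining terms give, in probability,
$$\widehat m_l\to\frac1{\tau_1}\Big(\tau_{l+1}+c\sum_{i=1}^l\tau_i\tau_{l+1-i}\Big)=\frac{\mathcal L(t^l)}{\tau_1}, \tag{6}$$
where
$$\mathcal L(f)=\int tf(t)\,d\nu(t)+c\iint tt'\,\frac{f(t)-f(t')}{t-t'}\,d\nu(t)\,d\nu(t').$$
On the diagonal, the difference quotient means $f'(t)$. Kong and Valiant (2018) use related unbiased moment estimates to estimate explained variance from independent samples. Here we need to know whether the limits in (6) can be the moments of a positive measure.

**Step 4: positivity fails above the threshold.** We claim that if $\mathcal L(\pi^2)\ge0$ for every real polynomial $\pi$, then
$$c\le(1-\kappa^{-1/2})/2. \tag{7}$$

The functional $\mathcal L$ is continuous on $C^1[1/\kappa,1]$. Let $f\ge0$ belong to this space. Approximate $\sqrt{f+\eta}$ in $C^1$ by polynomials, and then let $\eta\downarrow0$. This shows that $\mathcal L(f)\ge0$.

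For $0\le\omega<1/\kappa$, put $f_\omega(t)=1/(t-\omega)$ and $T_\omega=\int tf_\omega(t)\,d\nu(t)$. The difference quotient of $f_\omega$ is $-f_\omega(t)f_\omega(t')$, so
$$\mathcal L(f_\omega)=T_\omega-cT_\omega^2 .$$
Since $T_0=1$, we have $\mathcal L(f_0)=1-c\ge0$. On $[1/\kappa,1]$ we also have $f_\omega\ge f_0/(1-\omega)$. Hence
$$T_\omega-cT_\omega^2\ge\frac{1-c}{1-\omega}\ge1-c. \tag{8}$$

For $\omega>0$ we have $T_\omega>1$ and
$$T_\omega-cT_\omega^2-(1-c)=(T_\omega-1)\{1-c(T_\omega+1)\}.$$
So (8) forces $c<1/2$. The left side of (8) is also at most $1/(4c)$, which gives
$$\omega\le1-4c(1-c)=(1-2c)^2 .$$
Letting $\omega\uparrow1/\kappa$ proves (7).

Because $c\ge\gamma r>(1-\kappa^{-1/2})/2$, some polynomial $\pi(t)=\sum_{i=0}^d\pi_it^i$ has $\mathcal L(\pi^2)<0$. For the vector $v=(\pi_i\Lambda^i)_{i=0}^d$, equation (6) gives
$$v^\top\widehat J_dv\to\mathcal L(\pi^2)/\tau_1<0$$
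in probability. Since $\Lambda=O_P(1)$, we have $\|v\|=O_P(1)$. The critical value for this fixed $d$ tends to zero. Thus (B3) rejects with probability tending to one. ∎

### S4. Proof of Theorem 3.4

Scale so that $R=I$, $\Sigma=I$ and $y\sim N(0,I)$. Write $\beta=\sqrt\rho\,\vartheta$ with $\|\vartheta\|=1$, and put $c=n\rho/p$. The assumptions imply
$$c\to0,\qquad n\rho\to\infty,\qquad n\rho^2/p\to0,\qquad\sqrt n\,\rho c\to h. \tag{9}$$
Regressing $X$ on $y$ gives
$$X=\sqrt\rho\,y\vartheta^\top+G(I-\rho\vartheta\vartheta^\top)^{1/2},$$
with $G$ independent of $y$. Put $x=X^\top u$ and $E=U_\perp^\top X$, so that the data are equivalent to $(y,x,E)$. The $n-1$ rows of $E$ are independent $N(0,I-\rho\vartheta\vartheta^\top)$ vectors, independent of $(y,x)$.

The component of $x$ orthogonal to $\vartheta$ is standard normal and is independent of $(y,\xi)$, where $\xi=\vartheta^\top x$. Given $y$, we have $\xi\sim N(\sqrt\rho\,\|y\|,1-\rho)$. With $\eta=\vartheta^\top v_1$, it follows from (9) that
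$$\xi^2=cp+O_P(\sqrt{cp}),\qquad \eta^2/c\to1\ \text{ in probability}. \tag{10}$$

*Power of (B1).* Given $x$, we have $D_1\sim(1-\rho\eta^2)\chi^2_{n-1}$. So $\sqrt{D_1}-\sqrt n$ converges in law to $N(-h/2,1/2)$.

Write $E=G'(I-\rho\vartheta\vartheta^\top)^{1/2}$ with $G'$ standard normal. Then
$$\frac1p\sum_{j=1}^p\big(\sqrt{D_j}-\|G'v_j\|\big)^2\le\frac{\rho^2\|G'\vartheta\|^2}{p}=o_P(1).$$
The $\|G'v_j\|$ are i.i.d. $\chi_{n-1}$ variables. Hence the empirical distribution of the $\sqrt{D_j}-\sqrt n$ converges weakly in probability to $N(0,1/2)$. The normalized rank of $D_1$ therefore converges in law to $\Phi(Z-h/\sqrt2)$, where $Z\sim N(0,1)$. This gives the stated power.

*Optimality.* Let $\mathbb P_1$ be the law of the data when $\vartheta$ is uniform. Define $\mathbb P_0$ by drawing $y\sim N(0,I)$ and then giving $X$ independent $N(0,I+c\,uu^\top)$ columns. This is a mixture of null laws, each with a fixed noise vector. A valid test therefore has level $\alpha$ under $\mathbb P_0$. Under $\mathbb P_0$, the vectors $y$ and $x\sim N\{0,(1+c)I\}$ and the standard normal matrix $E$ are independent.

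Let $\mathbb P_*$ have the same law of $(y,x)$ as $\mathbb P_0$, but let the rows of $E$ be conditionally independent $N(0,I-\rho c\,v_1v_1^\top)$. The most powerful test of $\mathbb P_0$ against $\mathbb P_*$ rejects for small $\|Ev_1\|^2$. By (9), its power tends to $\Phi(h/\sqrt2-z_\alpha)$. It remains to show that the total variation distance between $\mathbb P_1$ and $\mathbb P_*$ tends to zero.

Given $y$, the vector $x$ is spherically symmetric under both laws. Its squared norm is $\chi^2_{p-1}+\xi^2$ under $\mathbb P_1$ and $(1+c)\chi^2_p$ under $\mathbb P_*$. By (10), $\xi^2-cp=o_P(\sqrt p)$. Standardized chi-square densities converge in $L^1$ to the normal density, and $c\to0$. So the distance between the two laws of $(y,x)$ tends to zero.

Now condition on $(y,x,\eta)$ under $\mathbb P_1$. Then $\vartheta=\eta v_1+\sqrt{1-\eta^2}\,e$, where $e$ is uniform on the unit sphere of $v_1^\perp$. By (10), it suffices to consider deterministic sequences with $\eta^2/c\to1$. Let $L$ and $L_*$ be the conditional densities of $E$ under $\mathbb P_1$ and $\mathbb P_*$, relative to the standard normal law.

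Under $N(0,I)$, the product of the likelihood ratios of $N(0,I-A)$ and $N(0,I-B)$ has expectation $\det(I-AB)^{-1/2}$ when $0\preceq A,B\prec I$. Therefore
$$\mathbb E_0L_*^2=(1-\rho^2c^2)^{-(n-1)/2},\qquad\mathbb E_0LL_*=(1-\rho^2c\eta^2)^{-(n-1)/2},$$
$$\mathbb E_0L^2=\mathbb E\big[1-\rho^2\{\eta^2+(1-\eta^2)V\}^2\big]^{-(n-1)/2},$$
where $V$ is the inner product of two independent copies of $e$.

By (9), the first two expressions tend to $e^{h^2/2}$. The integrand in the third has the same limit in probability. Since $\limsup\rho<1$, its square is at most $\exp\{Cn\rho^2(\eta^4+V^2)\}$ for a constant $C$. This bound has bounded expectation, because $\sqrt p\,V$ is uniformly sub-Gaussian and $n\rho^2=o(p)$. By uniform integrability, the third expression also tends to $e^{h^2/2}$. Hence $\mathbb E_0(L-L_*)^2\to0$, which completes the proof. ∎

### S5. Proof of Proposition 3.5

*Part (i).* Choose $t>0$ with $r<t/(1+t)$ and $1+t<\kappa'$. Let
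$$X=yb^\top+G,$$
where $y\sim N(0,I_n)$, $b\sim N(0,tI_p/p)$ and $G$ are independent. Given $y$, the columns of $X$ are independent $N(0,I+tyy^\top/p)$. So the joint law is a mixture of null laws.

Given $b$ instead, (C1) and (C2) hold with
$$R=I,\qquad\Sigma=I+bb^\top,\qquad\rho=\frac{\|b\|^2}{1+\|b\|^2}.$$
Since $\|b\|^2\to t$ in probability, this law belongs to $\mathcal A(r,1,\kappa')$ with probability tending to one. The claim follows.

*Part (ii).* Scale so that $\operatorname{tr}R=n$, $\operatorname{tr}\Sigma=p$ and $\operatorname{Cov}(y)=R$. Each of the two spectra then lies in a subinterval of $[1/2,1+\delta]$ of length at most $\delta$. Put
$$b=\Sigma\beta,\qquad\Sigma_0=\Sigma-bb^\top,\qquad c=\gamma\|b\|^2,\qquad\tau_k=\frac{\operatorname{tr}R^k}{n},\qquad s_2=\frac{\operatorname{tr}\Sigma^2}{p}.$$
Since $\rho=b^\top\Sigma^{-1}b$, we have $c\ge\gamma r/2>3\delta/2$.

Write $X=yb^\top+R^{1/2}G\Sigma_0^{1/2}$ with $G$ independent of $y$, and condition on $y$. Then $x=X^\top u=\|y\|b+x_0$, where $x_0\sim N\{0,(u^\top Ru)\Sigma_0\}$. With $a$ and $\Gamma$ as in (2),
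$$(I-uu^\top)X=ax_0^\top+\Gamma^{1/2}G'\Sigma_0^{1/2},$$
where $G'$ is standard normal and independent of $x_0$.

All covariance matrices here have bounded norm. Chebyshev's inequality for Gaussian quadratic forms therefore gives, up to uniform $o_P(1)$ errors,
$$\|a\|^2=\frac{\tau_3-\tau_2^2}{\tau_2^2},\qquad\frac{\|x\|^2}p=\tau_2+c,\qquad\frac{x_0^\top x}p=\tau_2,\qquad\frac{x^\top\Sigma_0x}p=\tau_2s_2+\gamma b^\top\Sigma_0b .$$
Since $\operatorname{tr}\Gamma=n+O(1)$, it also gives
$$\frac{D_1}n=\frac{\|a\|^2(x_0^\top v_1)^2}{n}+v_1^\top\Sigma_0v_1+o_P(1).$$
Combining these relations yields
$$\gamma(\tau_2+c)\Big(\frac{D_1}n-1\Big)=(\tau_3-\tau_2^2)+\gamma\tau_2(s_2-1)+\gamma^2b^\top(\Sigma-I)b-c^2+o_P(1).$$

Each of $\tau_3-\tau_2^2$, $\tau_2-1$ and $s_2-1$ is the variance of a distribution on an interval of length at most $\delta$. Each is therefore at most $\delta^2/4$. So the right side is at most
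$$9\delta^2/16+c\delta-c^2+o_P(1).$$
Its deterministic part is bounded above by a negative constant, because $c\ge\gamma r/2>3\delta/2$. Thus $D_1/n\le1-\eta_0$ with probability tending to one, for some $\eta_0>0$.

For $j\ge2$, the vector $v_j$ is uniform on the unit sphere of $v_1^\perp$. Given the data, $D_j$ has mean $n\{1+o_P(1)\}$ and variance $O(\|X\|^4/p)=O_P(n)$. The fraction of indices with $D_j\le D_1$ therefore tends to zero in probability, and (B1) rejects. ∎
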